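# Variable selection for nonlinear modal regression with skewed errors and diverging number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a nonlinear model with $p_n$ coefficients, $s_n$ of them nonzero, whose error has conditional mode zero but need not be symmetric. We assume that the conditional error density has known Hölder smoothness $\alpha>2$ and a well-separated mode, that the regression function is smooth and identifiable with a sub-Gaussian gradient, and that $s_n\log p_n$ is smaller than $n$ by a power of $\log n$. Put $\theta=(\alpha-1)/(2\alpha+1)$. We construct an estimator that recovers the support once the nonzero coefficients exceed a multiple of $(\log p_n/n)^{\theta}+(s_n/n)^{(\alpha-1)\theta}$. It is then asymptotically normal with the oracle variance if $s_n=o(n^{(\alpha-2)/(\alpha-1)})$. Minimax lower bounds show that the signal condition is necessary up to a logarithmic factor in its second term, and that the oracle rate $n^{-\theta}$ is unattainable when $s_n/n^{(\alpha-2)/(\alpha-1)}\to\infty$.

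*Keywords:* Variable selection; Modal regression; Oracle properties; Nonlinear models; Minimax lower bounds

## 1. Introduction

The mode describes the typical value of a response. It is most useful for skewed distributions, since for a symmetric unimodal distribution it coincides with the median. Kemp and Santos Silva (2012) and Yao and Li (2014) estimated a linear conditional mode by maximizing a kernel objective whose bandwidth $h$ tends to zero. Khardani and Yao (2017) treated nonlinear models, and Ullah et al. (2023) treated partially linear varying coefficient models. These papers keep the number of covariates fixed. The convergence is slower than $n^{-1/2}$: even for the mode of a single density of smoothness $\alpha$, the optimal rate is $n^{-(\alpha-1)/(2\alpha+1)}$ (Tsybakov 1990).

Lv, Zhu and Yu (2014) let the dimension grow in the model

$$y_i=g(x_i;\beta^*)+\varepsilon_i,\qquad \beta^*\in\mathbb R^{p_n},\quad i=1,\dots,n, \tag{1.1}$$

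where $g$ is known. Following Fan and Peng (2004), they added the SCAD penalty of Fan and Li (2001) to the modal objective and obtained a local maximizer with the oracle property when $p_n^3/n\to0$. Their theorem fixes $h$ and assumes $\mathrm E[\phi_h'(\varepsilon)\mid x]=0$, where $\phi_h$ is the kernel. This holds for symmetric errors but generally fails for skewed errors with mode zero. If the skewness depends on $x$, an intercept cannot absorb the resulting bias.

Later work has relaxed the restriction on the dimension. Loh (2017) covers redescending losses in linear models with $p_n\gg n$, and Gauss and Nagler (2024) cover general penalized estimating equations. In both, the target is a root of the population score, so the smoothing bias is assumed away. Galarza et al. (2026) study high-dimensional modal regression within parametric families. For a different kernel-smoothed problem, the estimation of linear thresholds, Feng et al. (2022) give sparse Euclidean minimax rates and Feng et al. (2021) give tests. We know of no result that determines the signal strength or the model size permitting an oracle property for the conditional mode.

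In this paper we assume only that the mode of $\varepsilon$ given $x$ is zero, together with the regularity and growth conditions (C1)–(C5) of the Appendix. These require no symmetry and no moments of the error, and they allow $p_n$ to be exponential in a power of $n$. Let $s_n$ be the number of nonzero coefficients and $\alpha>2$ the smoothness of the error density. Write

$$\theta=\frac{\alpha-1}{2\alpha+1},\qquad s_n^*=n^{(\alpha-2)/(\alpha-1)},\qquad \delta_n(m)=\Big(\frac{\log p_n}{n}\Big)^{\theta}+\Big(\frac mn\Big)^{(\alpha-1)\theta}. \tag{1.2}$$

As a baseline, we first extend the result of Lv et al. (2014) to this setting for their own estimator. We then make two main contributions. First, we construct a corrected estimator that selects the true model at signal strength of order $\delta_n(s_n)$ and has the oracle limit law when $s_n=o(s_n^*)$. Second, we prove that no procedure can improve the order of $s_n^*$, or improve $\delta_n(s_n)$ by more than a logarithmic factor in its second term. In the usual case $\alpha=3$, the signal threshold is $(\log p_n/n)^{2/7}+(s_n/n)^{4/7}$ and the critical model size is $\sqrt n$.

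Section 2 states the procedure and the theorems. Section 3 gives the correction algorithm, and Section 4 concludes. The conditions and all proofs are in the Appendix.

## 2. Methodology and asymptotic properties

### 2.1. Modal estimation and variable selection procedure

Let $L=\lceil\alpha\rceil-1$. Let $\phi$ be the standard normal density times an even polynomial, chosen so that $\int\phi=1$ and $\int u^k\phi(u)\,du=0$ for $1\le k\le L-1$. For $\alpha\le3$ the normal density itself qualifies. Put $\phi_h(u)=h^{-1}\phi(u/h)$ and

$$M_h(\beta)=\frac1n\sum_{i=1}^n\phi_h(y_i-g(x_i;\beta)),\qquad Q_n(\beta)=nM_h(\beta)-n\sum_{j=1}^{p_n}p_{\lambda_n}(|\beta_j|). \tag{2.1}$$

Here $p_\lambda$ is the SCAD penalty with parameter $a>2$. It equals $\lambda u$ for $0\le u\le\lambda$ and is constant for $u\ge a\lambda$.

A difficulty with (2.1) is that one bandwidth serves two purposes. Fitting many coefficients jointly calls for a large bandwidth, while estimating one coefficient with little bias calls for a small one. Section 3 therefore defines a corrected estimator $\check\beta(U;h,t)$ that uses a range of bandwidths. It is supported on a given set $U\subset\{1,\dots,p_n\}$, its smallest bandwidth is $h$, and $t\ge2$ is a confidence parameter.

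To select variables, fix an upper bound $N\ge2s_n$ on the model size and a constant $\Lambda>0$. For sets $V\subsetneq U$ with $|U|\le N$, put

$$k=|U\setminus V|,\qquad t=3k\log p_n,\qquad h=\max\Big\{\Big(\frac tn\Big)^{1/(2\alpha+1)},\Big(\frac{|U|+t}{n}\Big)^{\theta}\Big\}. \tag{2.2}$$

We *reject* $V$ if, for some such $U$,

$$\frac1k\sum_{j\in U\setminus V}|\check\beta_j(U;h,t)|>\Lambda\,\delta_n(|V|). \tag{2.3}$$

Let $\hat{\mathcal A}$ be a set of smallest size that is not rejected. For a final bandwidth $h_n$, our estimator is

$$\hat\beta_n=\check\beta(\hat{\mathcal A};h_n,\log n). \tag{2.4}$$

**Remark 1.** Sets of size $\min(N,p_n)$ are never rejected, so $\hat{\mathcal A}$ exists. The value of $s_n$ is not needed. Choosing the smallest model that no larger model contradicts is in the spirit of Lepskii (1991).

### 2.2. Asymptotic properties

Let $\mathcal A=\{j:\beta_j^*\ne0\}$, $s_n=|\mathcal A|\ge1$ and $\beta_{\min}=\min_{j\in\mathcal A}|\beta_j^*|$. Throughout, $p_n\to\infty$. With $z=\nabla_{\mathcal A}\,g(x;\beta^*)$, define

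$$\Xi_h=-\mathrm E[\phi_h''(\varepsilon)zz^T],\qquad \Omega_h=\mathrm E[\phi_h'(\varepsilon)^2zz^T],\qquad \mu_h=-\Xi_h^{-1}\mathrm E[\phi_h'(\varepsilon)z],$$

and $\eta(h)=\operatorname{ess\,sup}_x|\mathrm E[\phi_h'(\varepsilon)\mid x]|$. Our conditions imply $\|\mu_h\|=O(\eta(h))$ and $\eta(h)=O(h^{\alpha-1})$.

We say that an estimator $\hat\beta$ has the *oracle limit law at bandwidth $h$* if, for every deterministic sequence of unit vectors $\gamma\in\mathbb R^{s_n}$,

$$\frac{\sqrt n\,\gamma^T(\hat\beta_{\mathcal A}-\beta^*_{\mathcal A}-\mu_h)}{(\gamma^T\Xi_h^{-1}\Omega_h\Xi_h^{-1}\gamma)^{1/2}}\xrightarrow{d}N(0,1). \tag{2.5}$$

This is the classical limit law of the modal estimator on a known submodel of fixed dimension. Its rate is $\sqrt{nh^3}$.

Below, $h_0$ and $\Lambda_0$ are positive constants depending only on $\alpha$, $\phi$ and the constant $K$ in the conditions.

**Theorem 1.** *Assume (C1)–(C4). Let $h=h_n\le h_0$ satisfy $(s_n+\log p_n)/(nh^5)\to0$, and let*

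$$\lambda_n\ge\Lambda_0\Big\{\eta(h)+\sqrt{\frac{s_n+\log p_n}{nh^3}}\Big\},\qquad \beta_{\min}\ge(a+1)\lambda_n.$$

*Then there is $\hat\beta$ which, with probability tending to one, is a local maximizer of $Q_n$ with support $\mathcal A$, and*

$$\|\hat\beta-\beta^*\|=O_p\big(\eta(h)+\sqrt{s_n/(nh^3)}\big).$$

*If also $s_n^2/(nh^5)\to0$ and $nh^3\eta(h)^2=O(1)$, then $\hat\beta$ satisfies (2.5).*

For fixed $h$ and $\eta(h)=0$, Theorem 1 replaces $p_n^3/n\to0$ by $(s_n^2+\log p_n)/n\to0$, in line with existing theory for fixed losses. For general skewed errors with $\alpha=3$, it asks for signals of order $\{(s_n+\log p_n)/n\}^{2/7}$ and gives normality only for $s_n=o(n^{1/7})$. Our main theorem improves both requirements.

**Theorem 2 (Oracle property).** *Assume (C1)–(C5), $\Lambda\ge\Lambda_0$ and $\beta_{\min}\ge2\Lambda\delta_n(s_n)$. Then the procedure (2.2)–(2.4) has the following properties.*

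*(a) Sparsity: $P(\hat{\mathcal A}=\mathcal A)\to1$.*

*(b) Rate: if $h_n=\max\{n^{-1/(2\alpha+1)},((|\hat{\mathcal A}|+\log n)/n)^\theta\}$, then for every deterministic sequence of unit vectors $\gamma$,*

$$\gamma^T(\hat\beta_n-\beta^*)=O_p\big(n^{-\theta}+(s_n/n)^{(\alpha-1)\theta}\big).$$

*(c) Asymptotic normality: if $h_n$ is deterministic with*

$$nh_n^{2\alpha+1}=O(1),\qquad \{(s_n+\log n)/n\}^\theta=o(h_n), \tag{2.6}$$

*then $\hat\beta_n$ satisfies (2.5) with $h=h_n$. Whenever $s_n=o(s_n^*)$, some $h_n$ satisfies (2.6) and $nh_n^{2\alpha+1}\to0$. For such $h_n$, the bias $\mu_h$ may be dropped from (2.5).*

**Remark 2.** If the conditions hold with $N\ge p_n$, the search over subsets can be avoided. Compute $\check\beta$ once on the full model, with $t=3\log p_n$ and $h$ given by the formula in (2.2), and threshold its coordinates at $\Lambda\delta_n(p_n)$. By (A.14) and a union bound, this recovers $\mathcal A$ when $\beta_{\min}\ge2\Lambda\delta_n(p_n)$. No order is lost if $p_n=O(s_n^*)$. For $\alpha\ge3$, this covers the whole range $p_n^3/n\to0$.

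### 2.3. Lower bounds

The lower bounds already hold for $g(x;\beta)=x^T\beta$ with $x$ uniform on $\{-1,1\}^{p_n}$. This model satisfies (C3)–(C4), with $\Theta$ the ball of radius $n$, for the coefficient vectors considered here. Let $\mathcal P(s,\delta)$ be the class of such models that satisfy (C1)–(C2) and have at most $s$ nonzero coefficients, each with absolute value in $[\delta,2]$. Put

$$\underline\delta_n=\frac{(s_n/n)^{(\alpha-1)\theta}}{\{\log(e+s_n/s_n^*)\}^{(\alpha-1)/2}}.$$

**Theorem 3.** *Let $K$ exceed a constant depending on $\alpha$. Suppose that $1\le s_n\le p_n$ and $s_n\log p_n(\log n)^{4L}/n\to0$. There is $c>0$ such that the following hold for all large $n$.*

*(a) Every selector $\hat{\mathcal A}$ has $P(\hat{\mathcal A}\ne\mathcal A)\ge1/3$ for some model in*

$$\mathcal P\big(s_n,\;c\{(\log p_n/n)^\theta+\underline\delta_n\}\big).$$

*(b) If $s_n\ge s_n^*$, every estimator $\hat\beta_1$ has $P(|\hat\beta_1-\beta_1^*|\ge c\,\underline\delta_n)\ge1/3$ for some model in $\mathcal P(s_n,1/2)$ with support $\{1,\dots,s_n\}$.*

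**Remark 3.** If $s_n/s_n^*\to\infty$, then $n^\theta\underline\delta_n\to\infty$. Hence, under our growth condition, the oracle rate $n^{-\theta}$ is uniformly attainable exactly when $s_n=O(s_n^*)$. Knowing the support does not help beyond that point. The signal conditions in Theorems 2 and 3 agree up to a constant when $s_n=O(s_n^*(\log p_n)^{1/(\alpha-1)})$. Otherwise they differ by at most the logarithmic factor in $\underline\delta_n$.

## 3. A multiscale Newton algorithm

We now define $\check\beta(U;h,t)$. Let $d=|U|$, and identify vectors supported on $U$ with $\mathbb R^d$. Let $\Theta_U$ be the set of such vectors in the parameter space $\Theta$, and write $z(\beta)=\nabla_Ug(x;\beta)$.

Let $J\ge0$ be the least integer with $n(2^Jh)^{2\alpha+1}\ge d+t$. Put

$$\rho=2^Jh,\qquad b_j=2^{-j}\rho\quad(0\le j\le J).$$

Split the sample into $F=2+\sum_{m=0}^{L-1}(L-1)^m$ folds of equal size. We assume that $F$ divides $n$, discarding fewer than $F$ observations if necessary. For $\alpha\le3$ there are four folds.

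**Step 1 (pilot).** On the first fold, let $\tilde\beta$ maximize $M_\rho$ over $\Theta_U$. Set $\tilde\beta=0$ if $\Theta_U$ is empty.

For $0\le k\le L-1$ and $v_1,\dots,v_k\in\mathbb R^d$, let

$$\omega=-\nabla_\beta^k\{\phi_b'(y-g(x;\beta))\}\big|_{\beta=\tilde\beta}[v_1,\dots,v_k].$$

Let $\hat T_{k,b}[v_1,\dots,v_k]$ be the average of $\omega z(\tilde\beta)$ over a given fold. For $k\ge2$ we trim this average, replacing $\omega$ by zero when $|\omega|>b^{-k-2}(\log n)^k\prod_i\|v_i\|$. Define

$$\hat R_{k,0}=\hat T_{k,b_0},\qquad \hat R_{k,j}=\hat T_{k,b_j}-\hat T_{k,b_{j-1}}\quad(1\le j\le J).$$

**Step 2 (curvature).** On the second fold, compute the symmetric matrix $\hat T_{1,\rho}$. Set $W=-\hat T_{1,\rho}^{-1}$, or $W=0$ if the matrix is singular.

**Step 3 (iteration).** A *list* consists of $J+1$ vectors $\hat\Delta_0,\dots,\hat\Delta_J$. The list of depth zero consists of zeros. To form a list of depth $m+1$, take $L-1$ lists $\hat\Delta^1,\dots,\hat\Delta^{L-1}$ of depth $m$, built from disjoint sets of the remaining folds. Compute $\hat R$ on one further fold, and set

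$$\hat\Delta_j=\hat\Delta_j^1+W\sum_{k=0}^{L-1}\frac1{k!}\sum_{j_0+\dots+j_k=j}\hat R_{k,j_0}[\hat\Delta^1_{j_1},\dots,\hat\Delta^k_{j_k}]. \tag{3.1}$$

**Step 4 (averaging).** From the list of depth $L$, form $\tilde\beta+\sum_{j=0}^J\hat\Delta_j$. Let $\check\beta(U;h,t)$ be the average of this vector over the $F$ cyclic shifts of the folds.

Recursion (3.1) is a Newton iteration for the Taylor polynomial of the modal score. Independent lists prevent products of noise from creating bias, as in Koltchinskii and Li (2023). The restriction $j_0+\dots+j_k\le J$ prevents several small bandwidths from meeting in one product. Truncations of this kind go back to Smolyak (1963) and appear in the higher order influence functions of Robins et al. (2008). Step 4 is cross-fitting (Chernozhukov et al. 2018).

## 4. Conclusions

Under (C1)–(C5), oracle inference for a nonlinear conditional mode is possible without symmetry and with $p_n\gg n$. The smoothness of the error density determines the critical number of active coefficients, $n^{(\alpha-2)/(\alpha-1)}$.

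Some limitations remain. There is a logarithmic gap in the signal threshold for large $s_n$. The procedure needs $\alpha$ and a sufficiently large $\Lambda$. It uses global maximization and, outside Remark 2, a search over subsets, so we make no claim of polynomial running time. Finally, our regularity conditions are not nested with those of Lv et al. (2014). We drop their score condition and weaken their dimension condition, but we assume a smooth error density and a sub-Gaussian gradient.

## Appendix: Proofs

We write $p=p_n$ and $s=s_n$. The positive constants $c$ and $C$ depend only on $\alpha$, $\phi$ and $K$, and may change from line to line. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|X\|_q=(\mathrm E\|X\|^q)^{1/q}$, and $X^\circ=X-\mathrm EX$. The letter $\gamma$ always denotes a unit vector.

In the following conditions, $K\ge1$ is fixed and $U$ ranges over the sets with $\mathcal A\subset U$ and $|U|\le N$.

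**(C1)** The pairs $(x_i,\varepsilon_i)$ are independent and identically distributed. Given $x$, the error has a density $f=f(\cdot\mid x)$ with $|f^{(l)}|\le K$ for $0\le l\le L$ and $|f^{(L)}(u)-f^{(L)}(u')|\le K|u-u'|^{\alpha-L}$.

**(C2)** $f(0\mid x)-f(u\mid x)\ge K^{-1}\min(u^2,1)$ for all $u$ and $x$.

**(C3)** The known set $\Theta$ is compact and convex, has diameter at most $n^K$, and contains the unit ball about $\beta^*$. The function $g(x;\cdot)$ is $L$ times continuously differentiable. For $\beta\in\Theta_U$, unit vectors $v_i$ supported on $U$, $1\le k\le L$ and $q\ge2$,

$$\|\nabla^kg(x;\beta)[v_1,\dots,v_k]\|_q\le Kq^{k/2}.$$

**(C4)** With $D(\beta)=g(x;\beta)-g(x;\beta^*)$, every $\beta\in\Theta_U$ satisfies

$$\mathrm E\min\{D(\beta)^2,1\}\ge K^{-1}\min\{\|\beta-\beta^*\|^2,1\}.$$

**(C5)** $N\log p\,(\log n)^{4L}/n\to0$.

**Remark 4.** No continuity of $f$ in $x$ is required. The moment and identifiability bounds in (C3)–(C4) hold for $g=G(x^T\beta)$ if $x$ is sub-Gaussian, its $N$-sparse second-moment eigenvalues are bounded below, $G'\ge c$, and the first $L$ derivatives of $G$ are bounded. They follow from the Hölder and Paley–Zygmund inequalities.

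Fix $U$ as above and put $d=|U|$. Let $\Xi_b$ and $\Omega_b$ be formed with $z(\beta^*)\in\mathbb R^d$, and put $S_b=\nabla_UM_b$ and $f_b=f*\phi_b$. Then

$$\mathrm EM_b(\beta)=\mathrm Ef_b(D(\beta)),\qquad \mathrm ES_b(\beta)=\mathrm E[f_b'(D(\beta))z(\beta)].$$

The function $f_b$ obeys the bounds in (C1) with $C$ in place of $K$. By Taylor's formula and the vanishing moments of $\phi$,

$$|f_b-f|\le Cb,\qquad |f_b^{(l)}-f^{(l)}|\le Cb^{\alpha-l}\quad(1\le l\le L). \tag{A.1}$$

Also $|f_b'''|=|f''*\phi_b'|\le C/b$.

Condition (C2) gives $f(0)\ge1/K$, $f'(0)=0$ and $f''(0)\le-2/K$. Thus $\eta(b)\le Cb^{\alpha-1}$. There are small $u_0$ and $h_0$ such that $f_b''\le-1/K$ on $[-u_0,u_0]$ for $b\le h_0$. Use this bound on that interval and (A.1) with (C2) outside it. After reducing $h_0$, we obtain

$$f_b(u)-f_b(0)\le\eta(b)\min(|u|,1)-\min(u^2,1)/(2K). \tag{A.2}$$

Letting $\beta\to\beta^*$ in (C4) gives $\mathrm E\{\gamma^Tz(\beta^*)\}^2\ge1/K$. Hence the eigenvalues of $\Xi_b$ and $b^3\Omega_b$ lie in $[c,C]$ for $b\le h_0$.

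We use the moment form of Bernstein's inequality (Boucheron et al. 2013, Theorems 2.3 and 2.10). If $\mathrm E|X|^m\le m!\,vB^{m-2}$ for all integers $m\ge2$, then the centered average of $n$ independent copies of $X$ has $L^q$ norm at most $C(\sqrt{vq/n}+Bq/n)$ for $q\ge2$. Put

$$\vartheta_l(q)=\sqrt{\frac{q}{nb^{2l+1}}}+\frac{q}{nb^{l+1}},$$

where $b$ is the bandwidth in use.

**Lemma A.1.** *(i) For $\beta,\beta'\in\Theta_U$, $b\le1$ and $q\ge2$,*

$$\begin{aligned}\|M_b^\circ(\beta)\|_q&\le C\vartheta_0(q),&\|M_b^\circ(\beta)-M_b^\circ(\beta')\|_q&\le C\|\beta-\beta'\|\vartheta_1(q),\\ \|\gamma^TS_b^\circ(\beta)\|_q&\le C\vartheta_1(q),&\|\gamma^T\{S_b^\circ(\beta)-S_b^\circ(\beta')\}\|_q&\le C\|\beta-\beta'\|\vartheta_2(q).\end{aligned}$$

*(ii) Let $X$ be a continuous process on a subset of $\mathbb R^d$ lying within distance $R$ of one of its points $\beta_0$. Suppose that $\|X(\beta)-X(\beta')\|_q\le\|\beta-\beta'\|\vartheta(q)$ for all $q\ge2$, where $\vartheta(q)=a_1\sqrt q+a_2q$ with $a_1,a_2\ge0$. Then*

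$$\big\|\sup\nolimits_\beta|X(\beta)-X(\beta_0)|\big\|_q\le CR\,\vartheta(q+d).$$

**Proof of Lemma A.1.** Since $f\le K$,

$$\mathrm E[|\phi_b^{(l)}(\varepsilon-u)|^m\mid x]\le C^mb^{1-(l+1)m}. \tag{A.3}$$

By Minkowski's inequality, the difference of the values at $u$ and $u'$ obeys this bound with $l+1$ in place of $l$, multiplied by $|u-u'|^m$.

By (C3), $\|\gamma^Tz(\beta)\|_m\le C\sqrt m$. Also, each of

$$D(\beta)-D(\beta'),\qquad \{D(\beta)-D(\beta')\}\gamma^Tz(\beta),\qquad \gamma^T\{z(\beta)-z(\beta')\}$$

has $L^m$ norm at most $Cm\|\beta-\beta'\|$. Bernstein's inequality gives (i).

For (ii), chain along nets of mesh $2^{-l}R$ and size at most $(3\cdot2^l)^d$. The maximum of $H$ variables has $L^q$ norm at most $e$ times their largest $L^{q+\log H}$ norm. Level $l$ therefore contributes at most $C2^{-l}(l+1)R\vartheta(q+d)$, and these terms are summable. □

Applied to $v\mapsto v^TX$ or $v\mapsto v^TXv$ on the unit ball, part (ii) converts directional bounds for a random vector or symmetric matrix into norm bounds, with $q$ replaced by $q+d$.

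**Lemma A.2.** *Let $\Theta'\subset\Theta_U$ be compact, contain $\beta^*$ and have diameter at most $R$. Suppose that $b\le h_0$, $t\ge2$ and $d\log(2+R)+t\le c_1nb^3$, where $c_1$ is a small constant. With probability at least $1-Ce^{-t}$, every maximizer $\tilde\beta$ of $M_b$ over $\Theta'$ satisfies*

$$\|\tilde\beta-\beta^*\|\le C\big\{\eta(b)+\sqrt{(d+t)/(nb^3)}\big\}.$$

**Proof of Lemma A.2.** Put $u=\min(\|\beta-\beta^*\|,1)$. By (A.2), (C3) and (C4),

$$\mathrm EM_b(\beta)-\mathrm EM_b(\beta^*)\le C\eta(b)u-cu^2. \tag{A.4}$$

Cover $\Theta'$ by at most $(2+R)^{2d}$ unit balls centered in $\Theta'$. Apply Lemma A.1 and Markov's inequality on each ball, with $q=t+2d\log(2+R)$. This gives $\sup_{\Theta'}|M_b^\circ|\le C\sqrt{c_1}$ with probability at least $1-e^{-t}$. For small $c_1$ and $h_0$, (A.4) then forces $\|\tilde\beta-\beta^*\|<1$.

Put $\epsilon=\sqrt{(d+t)/(nb^3)}$. By Lemma A.1, outside an event of probability $\sum_{l\ge1}e^{-t-l}$,

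$$\sup_{\|\beta-\beta^*\|\le2^l\epsilon}|M_b^\circ(\beta)-M_b^\circ(\beta^*)|\le C2^l(l+1)\epsilon^2\quad\text{for all }l\ge1.$$

If $2^{l-1}\epsilon<\|\tilde\beta-\beta^*\|\le2^l\epsilon$, then (A.4) and $M_b(\tilde\beta)\ge M_b(\beta^*)$ give $2^l\epsilon\le C\{\eta(b)+(l+1)\epsilon\}$. Since $(l+1)2^{-l}\to0$, it follows that $2^l\epsilon\le C\{\eta(b)+\epsilon\}$. □

**Proof of Theorem 1.** Let $\hat\beta$ maximize $M_h$ over $\{\beta\in\Theta_{\mathcal A}:\|\beta-\beta^*\|\le1\}$. Lemma A.2 with fixed $t$ gives the stated rate. With $t=2\log p$ it gives, with probability tending to one,

$$\|\hat\beta-\beta^*\|\le Cr_n,\qquad r_n=\eta(h)+\sqrt{(s+\log p)/(nh^3)}.$$

For small $h_0$, the maximizer is then interior.

Fix $j\notin\mathcal A$ and take $U=\mathcal A\cup\{j\}$. Since $|f_h'(D)|\le\eta(h)+C|D|$, the mean of $\partial M_h/\partial\beta_j$ is at most $Cr_n$ in absolute value on the ball of radius $Cr_n$. By Lemma A.1 with $q=2\log p$, its centered part is bounded on that ball by

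$$C\{\vartheta_1(q)+r_n\vartheta_2(q+s)\}\le Cr_n$$

with probability at least $1-p^{-2}$. For large $\Lambda_0$, with probability tending to one, we thus have

$$\max_{j\notin\mathcal A}|\partial M_h(\hat\beta)/\partial\beta_j|\le\lambda_n/2,\qquad \min_{j\in\mathcal A}|\hat\beta_j|>a\lambda_n.$$

By continuity of the gradient, setting the inactive coordinates to zero does not decrease $Q_n$ near $\hat\beta$. The penalty on the active coordinates is locally constant. Hence $\hat\beta$ is a local maximizer of $Q_n$.

For normality, take $U=\mathcal A$, so that $S_h(\hat\beta)=0$. By (C3) and $|f_h'''|\le C/h$,

$$\|\mathrm ES_h(\beta)-\mathrm ES_h(\beta^*)+\Xi_h(\beta-\beta^*)\|\le C\{\|\beta-\beta^*\|^2/h+\eta(h)\|\beta-\beta^*\|\}.$$

Now $\|\hat\beta-\beta^*\|=O_p(\sqrt{s/(nh^3)})$. Bounding the centered increment by Lemma A.1, we get

$$\gamma^T\{\hat\beta-\beta^*-\Xi_h^{-1}S_h(\beta^*)\}=O_p\{s/(nh^4)\}=o_p\{(nh^3)^{-1/2}\}.$$

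The summands of $\gamma^T\Xi_h^{-1}S_h(\beta^*)$ have mean $\gamma^T\mu_h$ and second moment $\gamma^T\Xi_h^{-1}\Omega_h\Xi_h^{-1}\gamma\asymp h^{-3}$. The squared mean is negligible because $h^3\eta(h)^2\to0$. By (A.3), the third absolute moment is $O(h^{-5})$. The Lyapunov ratio is therefore $O\{(nh)^{-1/2}\}\to0$, and (2.5) follows. □

Theorem 2 needs two further lemmas. Regard $\tilde\beta\in\Theta_U$ as fixed and put $\Delta=\beta^*-\tilde\beta$. Let $T_{k,b}$ be the expectation of the untrimmed version of $\hat T_{k,b}$. This is the $k$th derivative at $\tilde\beta$ of

$$\Psi_b(\beta)=\mathrm E[f_b'(D(\beta))z(\tilde\beta)].$$

Write $P_b(v)=\sum_{k=0}^{L-1}T_{k,b}[v,\dots,v]/k!$.

**Lemma A.3.** *Let $\|\Delta\|\le1$, $0<b'\le b\le h_0$ and $0\le k\le L-1$. Then*

$$\|T_{k,b}\|\le C,\qquad \|T_{k,b}-T_{k,b'}\|\le Cb^{\alpha-1-k},\qquad \|P_b(\Delta)-\Psi_b(\beta^*)\|\le C\|\Delta\|^{\alpha-1}, \tag{A.5}$$

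$$\|T_{0,b}\|\le C(b^{\alpha-1}+\|\Delta\|),\qquad \|T_{1,b}+\Xi_b\|\le C\|\Delta\|^{\min(1,\alpha-2)}. \tag{A.6}$$

*If $q\ge2$, $(d+q)(\log n)^{2L}\le nb$ and $n$ is large, then for fixed unit vectors $v_i$, the vector $Z=(\hat T_{k,b}-T_{k,b})[v_1,\dots,v_k]$ satisfies*

$$\|\gamma^TZ\|_q\le C\sqrt{\frac q{nb^{2k+3}}},\qquad \|Z\|_q\le C\sqrt{\frac{d+q}{nb^{2k+3}}}. \tag{A.7}$$

*For $k=1$, the second bound also holds for the matrix $\hat T_{1,b}-T_{1,b}$.*

**Proof of Lemma A.3.** By the chain rule,

$$\nabla^k\Psi_b(\beta)[v_1,\dots,v_k]=\sum_\pi\mathrm E\Big[f_b^{(1+|\pi|)}(D(\beta))\prod_{I\in\pi}\nabla^{|I|}g(x;\beta)[v_i:i\in I]\;z(\tilde\beta)\Big],$$

where $\pi$ runs over the partitions of $\{1,\dots,k\}$. Hölder's inequality, (C1), (C3) and (A.1) give the first two bounds in (A.5) and both bounds in (A.6).

Each $f_b^{(l)}$ with $l\le L$ is Hölder continuous of order $\alpha-L$. The derivatives of $g$ of order at most $L-1$ are Lipschitz in $\beta$ in every fixed $L^m$ norm. So $\nabla^{L-1}\Psi_b$ is Hölder continuous of order $\alpha-L$ on the segment from $\tilde\beta$ to $\beta^*$. Taylor's formula gives the last bound in (A.5).

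For $k\le1$, the stochastic bounds follow from (A.3), Bernstein's inequality and Lemma A.1(ii).

For $k\ge2$, the chain rule gives a function $G(x)$ with $\|G\|_m\le Cm^{k/2}$ such that

$$|\omega|\le b^{-k-2}G,\qquad \mathrm E[\omega^2\mid x]\le b^{-2k-3}G^2.$$

Trimming therefore has probability at most $Ce^{-c\log^2n}$. As $b\ge1/n$, the Cauchy–Schwarz inequality shows that it changes the mean by at most $1/n$ in norm.

Put $B=b^{-k-2}(\log n)^k$. The trimmed summand in direction $\gamma$ has $m$th absolute moment at most

$$B^{m-2}\,\mathrm E[\omega^2|\gamma^Tz(\tilde\beta)|^m]\le m!\,C^mb^{-2k-3}B^{m-2}.$$

Apply Bernstein's inequality and Lemma A.1(ii). The assumed bound on $d+q$ makes the square-root term dominant. □

Trimming preserves positive homogeneity in each $v_i$. For general vectors, (A.7) therefore holds with the extra factor $\prod_i\|v_i\|$.

**Lemma A.4.** *Suppose that $t\ge2$, $(d+t)(\log n)^{4L}\le n$ and $\{(d+t)/n\}^\theta\le h\le h_0$, with $n$ large. Let $\rho$ be as in Section 3 and put $r=\rho^{\alpha-1}$. Then $r\le Ch$, and there is an event $\mathcal E$ with $P(\mathcal E^c)\le Ce^{-t}$ such that, for all $\gamma$ and $2\le q\le t$,*

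$$\big\|1_{\mathcal E}\,\gamma^T\{\check\beta(U;h,t)-\beta^*-\Xi_h^{-1}S_h(\beta^*)\}\big\|_q\le C\,\frac rh\Big(h^{\alpha-1}+\sqrt{\frac q{nh^3}}\Big). \tag{A.8}$$

**Proof of Lemma A.4.** The definition of $J$ gives

$$\sqrt{(d+t)/(n\rho^3)}\le r\le\max\big[h^{\alpha-1},\,2^{\alpha-1}\{(d+t)/n\}^\theta\big]\le Ch. \tag{A.9}$$

Since $1/5<\theta<1/2$ and $L\ge2$,

$$\frac{d+t}{nh}\le(\log n)^{-2L},\qquad \frac{(d+t)\log n}{n\rho^3}\le\Big(\frac{d+t}n\Big)^{2\theta}\log n\to0.$$

Thus Lemma A.2 applies at bandwidth $\rho$, and (A.7) applies at every $b_j$.

Each fold is used exactly once as the last fold in Step 3. It is therefore enough to prove (A.8) for one ordering of the folds, with $S_h$ computed on the last fold. We then intersect the $F$ events and average.

*The pilot.* By Lemmas A.2 and A.3 and (A.9), with probability at least $1-Ce^{-t}$,

$$\|\Delta\|\le Cr,\qquad \|W-\Xi_h^{-1}\|\le C\rho^{\alpha-2},\qquad \|I+WT_{1,b}\|\le C\rho^{\alpha-2}\quad(h\le b\le\rho). \tag{A.10}$$

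Here we used $\sqrt{(d+t)/(n\rho^5)}\le\rho^{\alpha-2}$ and $r^{\min(1,\alpha-2)}\le\rho^{\alpha-2}$, and took $h_0$ small enough for invertibility. From now on, condition on the first two folds and assume (A.10).

*Bounds for one operator.* Put

$$\hat\Gamma_{k,j}=W\hat R_{k,j}/k!+1\{k=1,\,j=0\}\,I.$$

Then (3.1) is the sum of the terms $\hat\Gamma_{k,j_0}[\hat\Delta^1_{j_1},\dots,\hat\Delta^k_{j_k}]$ with $j_0+\dots+j_k=j$. Define the multilinear maps $\Gamma_{k,j}$ by replacing $\hat T$ with $T$. Let $\bar\Delta_j$ be the nonrandom list obtained by running the recursion with $\Gamma$.

Write $e_j=\sqrt{q/(nb_j^3)}=2^{3j/2}e_0$, and note that $b_j^{\alpha-1}=r2^{-(\alpha-1)j}$. For $k\ge1$, $0\le j\le J$ and unit vectors $v_i$,

$$\begin{aligned}r^k\|\Gamma_{k,j}\|&\le C(r/b_j)\,b_j^{\alpha-1},\\ r^k\|(\hat\Gamma_{k,j}-\Gamma_{k,j})[v_1,\dots,v_k]\|_q&\le C(r/b_j)\,r2^{3j/2},\\ r^k\|\gamma^T(\hat\Gamma_{k,j}-\Gamma_{k,j})[v_1,\dots,v_k]\|_q&\le C(r/b_j)\,e_j.\end{aligned} \tag{A.11}$$

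The last two bounds follow from (A.7), (A.9) and $(r/b_j)^k\le Cr/b_j$. For $j\ge1$, the first follows in the same way from (A.5). For $j=0$, it follows from (A.10) if $k=1$, and from $r^k\le r^2\le(r/\rho)r$ if $k\ge2$.

For $k=0$, Lemma A.3 gives the same three bounds without the factor $r/b_j$.

*Induction on the depth.* We claim that at each depth $m\le L$, for all $j\le J$ and all $\gamma$,

$$\|\bar\Delta_j\|\le Cr2^{-(\alpha-1)j},\qquad \|\hat\Delta_j\|_q\le Cr2^{3j/2},\qquad \|\gamma^T(\hat\Delta_j-\bar\Delta_j)\|_q\le Ce_j. \tag{A.12}$$

This is trivial at depth zero, and the term with $k=0$ always satisfies these bounds.

Suppose that the input lists satisfy (A.12), and consider a term with $k\ge1$ and $j_0+\dots+j_k=j$. The input lists and the new fold are mutually independent. In particular, the $L^q$ norm of a product of input lengths is the product of their $L^q$ norms. By (A.11),

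$$\begin{aligned}\|\Gamma_{k,j_0}[\bar\Delta_{j_1},\dots,\bar\Delta_{j_k}]\|&\le C(r/b_{j_0})\,r2^{-(\alpha-1)j},\\ \|\hat\Gamma_{k,j_0}[\hat\Delta^1_{j_1},\dots,\hat\Delta^k_{j_k}]\|_q&\le C(r/b_{j_0})\,r2^{3j/2},\\ \|\gamma^T(\hat\Gamma_{k,j_0}-\Gamma_{k,j_0})[\hat\Delta^1_{j_1},\dots,\hat\Delta^k_{j_k}]\|_q&\le C(r/b_{j_0})\,e_j.\end{aligned} \tag{A.13}$$

Next, replace the random arguments of $\gamma^T\Gamma_{k,j_0}$ by their nonrandom versions, one at a time. Given the other lists, the $i$th difference is a fixed linear functional of $\hat\Delta^i_{j_i}-\bar\Delta_{j_i}$. Use the third bound of (A.12) for this argument and the first two for the others. The $L^q$ norm of the difference is at most

$$C\|\Gamma_{k,j_0}\|\,r^{k-1}e_02^{3(j-j_0)/2}\le Cb_{j_0}^{\alpha-2}e_j\le C(r/b_{j_0})e_j.$$

There are at most $C(j-j_0+1)^L$ terms with given $j$ and $j_0$, and

$$\sum_{j_0\le j}(j-j_0+1)^L\,r/b_{j_0}\le Cr/b_j\le C.$$

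This proves (A.12). It also shows that the terms with $k\ge1$ contribute at most $C(r/b_j)e_j$ to the third bound.

Now sum over $j$ at depth $L$. The terms with $k=0$ telescope, and $\hat T_{0,h}=S_h(\tilde\beta)$. Hence

$$\Big\|\gamma^T\Big\{\sum_{j\le J}(\hat\Delta_j-\bar\Delta_j)-WS_h^\circ(\tilde\beta)\Big\}\Big\|_q\le C(r/h)e_J.$$

*The nonrandom list.* Let $v_m=\sum_{j\le J}\bar\Delta_j$ at depth $m$, so that $\|v_m\|\le Cr$. If all indices $0\le j_0,\dots,j_k\le J$ were allowed in the recursion, the next sum would be exactly $v_m+WP_h(v_m)$.

The omitted terms have $k\ge1$ and $j>J$. The first bound in (A.13) still applies to them, so their total norm is at most

$$C\frac rh\,h^{\alpha-1}\sum_{j>J}\sum_{j_0\le J}(j-j_0+1)^L\,2^{-(J-j_0)}2^{-(\alpha-1)(j-J)}\le Crh^{\alpha-2}.$$

Put $\psi=\Psi_h(\beta^*)$, so that $\|\psi\|\le Ch^{\alpha-1}$. By (A.5) and $r\le Ch$, we have $\|P_h(\Delta)-\psi\|\le Crh^{\alpha-2}$. By (A.5) and (A.10), the map $v\mapsto v+WP_h(v)$ has Lipschitz constant at most $C\rho^{\alpha-2}$ on the ball of radius $Cr$. Since $\rho^{\alpha-2}h^{\alpha-1}\le rh^{\alpha-2}$, it follows that

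$$\|v_{m+1}-\Delta-W\psi\|\le C\rho^{\alpha-2}\|v_m-\Delta-W\psi\|+Crh^{\alpha-2}.$$

As $L\ge\alpha-1$, we have $\rho^{L(\alpha-2)}\le r^{\alpha-2}\le Ch^{\alpha-2}$. Starting from $v_0=0$, we obtain

$$\|v_L-\Delta-W\psi\|\le Crh^{\alpha-2}.$$

*Conclusion.* Up to the error allowed in (A.8), the estimation error in direction $\gamma$ is thus $\gamma^TW\{\psi+S_h^\circ(\tilde\beta)\}$. By (C3) and Lemma A.1,

$$\|\psi-\mathrm ES_h(\beta^*)\|\le Crh^{\alpha-1},\qquad \|\gamma^TW\{S_h^\circ(\tilde\beta)-S_h^\circ(\beta^*)\}\|_q\le C(r/h)e_J.$$

So we may replace it by $\gamma^TWS_h(\beta^*)$. Finally, replacing $W$ by $\Xi_h^{-1}$ costs at most $C\rho^{\alpha-2}(h^{\alpha-1}+e_J)$, and $\rho^{\alpha-2}=r/\rho\le r/h$. □

**Proof of Theorem 2.** Take $q=t$ in Lemmas A.1 and A.4 and apply Markov's inequality. Under the hypotheses of Lemma A.4,

$$P\Big[|\gamma^T\{\check\beta(U;h,t)-\beta^*\}|>C\big\{h^{\alpha-1}+\sqrt{t/(nh^3)}\big\}\Big]\le Ce^{-t}. \tag{A.14}$$

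By (C5), these hypotheses hold for all choices in (2.2) with $U\supset\mathcal A$. For such choices, $\sqrt{t/(nh^3)}\le h^{\alpha-1}$. Since $\alpha-1>1$ and $\theta<1/2$,

$$h^{\alpha-1}\le C\{(k\log p/n)^\theta+(|V|/n)^{(\alpha-1)\theta}\}\le C\sqrt k\,\delta_n(|V|).$$

Apply (A.14) to the $2^k$ unit vectors with entries $\pm k^{-1/2}$ on $U\setminus V$. Outside an event of probability $C2^kp^{-3k}$,

$$\frac1k\sum_{j\in U\setminus V}|\check\beta_j-\beta_j^*|\le C_1\delta_n(|V|). \tag{A.15}$$

We need (A.15) for two families of pairs.

The first family has $V=\mathcal A$ and contains at most $p^k$ pairs for each $k$. If $\Lambda>C_1$, then (A.15) for this family shows that $\mathcal A$ is not rejected.

The second family has $V\ne\mathcal A$, $|V|\le s$ and $U=V\cup\mathcal A$. Here $|U|\le2s\le N$, $k=|\mathcal A\setminus V|\ge1$ and $|V\setminus\mathcal A|\le k$. It therefore contains at most $p^k(p+1)^k$ pairs for each $k$. By (A.15), the left side of (2.3) is at least

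$$\beta_{\min}-C_1\delta_n(s)>\Lambda\delta_n(|V|),$$

so every such $V$ is rejected.

The total failure probability is at most

$$C\sum_{k\ge1}\{2p(p+1)/p^3\}^k=O(1/p).$$

This proves (a).

On the event $\hat{\mathcal A}=\mathcal A$, we have $\hat\beta_n=\check\beta(\mathcal A;h_n,\log n)$. Lemmas A.1 and A.4, with $t=\log n$ and $q=2$, bound its directional error by $O_p\{h_n^{\alpha-1}+(nh_n^3)^{-1/2}\}$. Since $(\log n/n)^{(\alpha-1)\theta}=o(n^{-\theta})$, this gives (b).

Under (2.6), inequality (A.9) gives $r/h_n\to0$, and $h_n^{\alpha-1}=O\{(nh_n^3)^{-1/2}\}$. The remainder in (A.8) is thus $o_p\{(nh_n^3)^{-1/2}\}$. The Lyapunov argument in the proof of Theorem 1 gives (2.5).

Finally, $s=o(s_n^*)$ is equivalent to $\{(s+\log n)/n\}^\theta=o(n^{-1/(2\alpha+1)})$. The geometric mean of these two sequences satisfies (2.6) and $nh_n^{2\alpha+1}\to0$. The latter condition gives $\sqrt{nh_n^3}\,\|\mu_{h_n}\|\to0$. This proves (c). □

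For Theorem 3, we first bound the concentration of a posterior distribution.

**Lemma A.5.** *Let $P_1,\dots,P_H$ have densities $\ell_i$ with respect to a probability measure $P_0$, with $\int\ell_i^2\,dP_0\le B$. Under the uniform prior, the posterior probabilities $\pi_i$ satisfy $\mathrm E\sum_i\pi_i^2\le(B/H)^{1/2}$. No rule identifies the index with probability greater than $(B/H)^{1/4}$.*

**Proof of Lemma A.5.** By the Cauchy–Schwarz inequality and $\sum_i\pi_i^2\le1$,

$$\mathrm E\sum_i\pi_i^2=\frac1H\sum_i\int\ell_i\pi_i\,dP_0\le B^{1/2}\Big(\frac1H\int\sum_i\pi_i^2\,dP_0\Big)^{1/2}\le(B/H)^{1/2}.$$

The best success probability is $\mathrm E\max_i\pi_i\le(\mathrm E\sum_i\pi_i^2)^{1/2}$. □

**Proof of Theorem 3.** We move the mode in two ways. A local bump, as in classical lower bounds for the mode, keeps the nuisance coefficients uncertain. A rapid oscillation then changes $\beta_1$, and the uncertainty conceals its phase. Oscillations along an unknown direction also appear in Bruna et al. (2021), for a computational purpose.

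*The bump.* Fix a smooth, even, compactly supported density $\nu_0$ that is nonincreasing on $[0,\infty)$ and equals $a_0-a_1y^2/2>0$ on $[-1,1]$, with $a_1>0$. Fix a smooth even function $\chi$ that is supported on $[-1,1]$ and equals one on $[-1/2,1/2]$. For a small constant $u_1$, $0<r\le u_1$ and $|u|\le u_1$, put

$$w=(|u|+r)^{1/(\alpha-1)},\qquad \nu_u(y)=\nu_0(y)+a_1u(y-u)\chi\{(y-u)/w\}.$$

The added term integrates to zero, and its $l$th derivative is $O(w^{\alpha-l})$ for $l\le L+1$. So $\nu_u$ is a density satisfying the bounds in (C1). Moreover,

$$\nu_u'(y)=-a_1(y-u)\ \text{ for }|y-u|\le w/2,\qquad \int\frac{(\nu_u-\nu_0)^2}{\nu_0}\le Cu^2w^3\le C(|u|+r)^{1/\theta}. \tag{A.16}$$

*The oscillation.* Let $\zeta$ be the uniform density on $[-2,2]$ convolved with a smooth density supported on $[-1,1]$. Then $\zeta\le1/4$, with equality on $[-1,1]$, and

$$\int\zeta(y)e^{i\pi ly}\,dy=0\quad\text{for every integer }l\ne0. \tag{A.17}$$

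For a large integer $\kappa$, put $\delta=\kappa^{1-\alpha}$ and

$$\Upsilon(y)=A\sum_{l=\kappa+1}^{2\kappa}\sin(\pi ly),$$

where $A$ is fixed by $\Upsilon'(0)=4a_1\delta$. Then $A\asymp\kappa^{-\alpha-1}$ and $|\Upsilon^{(l)}|\le C\kappa^{l-\alpha}$ for $l\le L+1$.

Suppose that $\delta\le w/2$ and $x_1=\pm1$. By (A.17), both

$$f^0_u=\tfrac12\nu_u+\tfrac12\zeta,\qquad f^1_u(y)=\tfrac12\nu_u(y)+\tfrac12\zeta(y)\{1+x_1\Upsilon(y-u-\delta x_1)\} \tag{A.18}$$

are densities, and they satisfy the bounds in (C1). By (A.16) and the choice of $A$, their derivatives vanish at $u$ and $u+\delta x_1$, respectively.

For small $u_1$ and large $\kappa$, their second derivatives are at most $-a_1/4$ on $[-1,1]$. Outside this interval, their values are at least $a_1/8$ below the value at the critical point. After centering at that point, both therefore satisfy (C1)–(C2) with a constant depending only on $\alpha$.

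*The term $(\log p/n)^\theta$.* Put $r=c_2(\log p/n)^\theta$. In model $j$, let $\beta_j^*=r$ be the only nonzero coefficient, and let $y$ have conditional density $f^0_{rx_j}$. Take the model with density $f_0^0$ as the reference. By (A.16), Lemma A.5 applies with $H=p$ and

$$B\le\exp(Cnr^{1/\theta})\le p^{1/2}$$

for small $c_2$. The average probability of correct selection is thus at most $p^{-1/8}\to0$.

If $s<s_n^*$, then $\underline\delta_n\le n^{-\theta}$ and (a) is proved. Assume from now on that $s\ge s_n^*$.

*Two composite hypotheses.* For a small constant $c_3$, put

$$m=s-1,\qquad r=c_3(s/n)^\theta,\qquad \tau=n(s/n)^{\alpha-1}=(s/s_n^*)^{\alpha-1},\qquad \kappa=\big\lceil r^{-1}\sqrt{\log(e+\tau)}\big\rceil.$$

Then $\delta\asymp\underline\delta_n$, and $\delta\le r\le w/2$ for large $n$. Also,

$$n\kappa^{-2\alpha-1}\le c_3^{2\alpha+1}\tau,\qquad \tau=o(s),\qquad \kappa r/\sqrt m\to0. \tag{A.19}$$

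By the Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9), there are $H\ge2^{m/8}$ sign vectors $\xi=(\xi_2,\dots,\xi_s)$ at mutual Hamming distance at least $m/8$. Draw $\xi$ uniformly from them. Set $\beta_j^*=1+r\xi_j/\sqrt m$ for $2\le j\le s$ and $\beta_j^*=0$ for $j>s$, and put

$$u_\xi=\frac r{\sqrt m}\sum_{j=2}^s\xi_jx_j.$$

Under hypothesis $i\in\{0,1\}$, let $\beta_1^*=i\delta$. When $|u_\xi|\le u_1$, let $y-\sum_{j=2}^sx_j$ have conditional density $f^i_{u_\xi}$. For the other values of $x$, use the translate of $f_0^0$ with the required mode. All these models satisfy (C1)–(C2). By Hoeffding's inequality and the growth condition,

$$nP(|u_\xi|>u_1)\le2n\exp\{-u_1^2/(2r^2)\}\to0. \tag{A.20}$$

Consider an experiment with two samples of size $n$ that are independent given $\xi$. In the first, the response has conditional density $\nu_{u_\xi}$, replaced by $\nu_0$ when $|u_\xi|>u_1$. In the second, it has density $\zeta$ under hypothesis 0 and

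$$\zeta(y)\{1+x_1\Upsilon(y-u_\xi-\delta x_1)\}$$

under hypothesis 1. Choosing between the two samples by independent fair coins reproduces the original experiment, up to the total variation error (A.20). It therefore suffices to bound the distance between the hypotheses in the new experiment.

The first sample has the same law under both hypotheses. By (A.16) and the sub-Gaussian tail of $u_\xi$, Lemma A.5 applies to it with $B\le\exp(Cc_3^{1/\theta}s)$. For small $c_3$, the posterior given this sample satisfies

$$\mathrm E\sum_\xi\pi_\xi^2\le e^{-cs}. \tag{A.21}$$

Let $\mathcal L_\xi$ be the likelihood ratio of the second sample. The likelihood ratio of the two mixtures is $\sum_\xi\pi_\xi\mathcal L_\xi$. Under hypothesis 0 the two samples are independent, and (A.17) gives

$$\mathrm E_0[\mathcal L_\xi\mathcal L_{\xi'}]=\Big[1+\frac{A^2}2\sum_{l=\kappa+1}^{2\kappa}\mathrm E\cos\{\pi l(u_\xi-u_{\xi'})\}\Big]^n.$$

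For $\xi=\xi'$, this is at most $e^{C\tau}$ by (A.19). For $\xi\ne\xi'$, use (A.19) and $0\le\cos v\le e^{-v^2/2}$ on $[-\pi/2,\pi/2]$ to get

$$0\le\mathrm E\cos\{\pi l(u_\xi-u_{\xi'})\}\le\{\cos(2\pi lr/\sqrt m)\}^{m/8}\le e^{-\pi^2\kappa^2r^2/4}\le(e+\tau)^{-1}.$$

In this case $\mathrm E_0[\mathcal L_\xi\mathcal L_{\xi'}]\le\exp(Cc_3^{2\alpha+1})$. With (A.21), the chi-square divergence of the mixtures is at most

$$\exp(Cc_3^{2\alpha+1})-1+e^{C\tau-cs}.$$

Since $\tau=o(s)$, this is below $1/9$ for small $c_3$ and large $n$. The total variation distance in the original experiment is then at most $1/6+o(1)$. Every test thus errs with probability at least $1/3$ under one of the models.

The two hypotheses have different supports, and all their models lie in $\mathcal P(s,\delta)$. Taking the larger of the two lower bounds proves (a).

For (b), add $x_1$ to the response under both hypotheses. The support is then $\{1,\dots,s\}$ throughout, while $\beta_1^*$ equals $1$ or $1+\delta$. An estimate with error below $\delta/2$ identifies the hypothesis, so (b) follows. □
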